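# The Optimal Strategyproof Alignment Mechanism Is a Vote on Binary Issues

Claude

*Autonomous unpublished manuscript*

## Abstract

With linear utilities, aligning a shared AI model amounts to choosing a point of a convex *impact set*. Wojtowicz, Si, Doshi-Velez and Procaccia (2026) exhibited strategyproof ways to make this choice, but did not determine how much welfare a strategyproof mechanism can deliver. We find the optimum over all randomized, cardinal mechanisms in two settings.

First, take any compact convex impact set and a large population drawn from a regular mean-zero distribution. An asymptotically optimal mechanism inscribes a zonoid in the impact set and holds a qualified majority vote on each generator. It remains optimal against all mechanisms whose total gain from manipulation is $o(\sqrt N)$, where $N$ is the population size, and this threshold is sharp.

Second, take binary deployment queries and any finite population. Under a class of priors that allows strong correlation, voting by issues weakly dominates every strategyproof mechanism. For i.i.d. symmetric preferences, majority on each query is exactly optimal, and improves on anonymous RLHF by a factor asymptotic to $\sqrt{2N/\pi}$.

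## 1 Introduction

People whose feedback trains a shared model have reasons to distort that feedback. Wojtowicz et al. (2026) study this problem by summarizing a model with its impact, a vector in which everyone's welfare is linear. They show that voting separately on each deployment query is strategyproof. They also show that anonymous reinforcement learning from human feedback (RLHF), with deterministic labels, is one such rule: a random dictatorship.

Which strategyproof rule should a designer use? A general mechanism can read preference intensities, trade one query against another, and ask about bundles that never occur in deployment. These possibilities matter under Bayesian incentives (Jackson and Sonnenschein, 2007). Under dominant strategies, Wojtowicz et al. note that no explicit description of the available mechanisms is known, so there is no list to optimize over.

We solve the optimization directly. The idea behind the solution is the following.

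> *In a large population, a mechanism that is hard to manipulate responds to sampling fluctuations as a collection of separate yes/no votes would. Designing the best mechanism therefore reduces to fitting the most valuable sum of segments inside the impact set.*

**Contributions:** Theorem 1 in Section 4 is our main result. It gives the optimal limiting welfare for every impact set, a mechanism attaining it, and the order of manipulability needed to do better. It assumes no anonymity, unanimity, continuity or ordinality. Theorem 2 supplies the underlying description of nearly strategyproof mechanisms. In Section 5, Theorem 3 gives exact optimality in finite populations for the impact sets of Wojtowicz et al. Section 6 works out two examples. Proofs are in the appendices.

## 2 Related Work

**Strategyproof Alignment.** Wojtowicz et al. (2026) introduce the model and bound the welfare loss of random dictatorships. Kleine Buening et al. (2025) give worst-case impossibilities, and an approximately strategyproof median learner when the feasible set is a box. Neither identifies a mechanism that maximizes expected welfare.

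**Optimal Voting.** The optimality of majority for one binary decision goes back to Rae (1969); see Schmitz and Tröger (2012) and Azrieli and Kim (2014). Gershkov, Moldovanu and Shi (2017) and Rachidi (2021) optimize on single-crossing and generalized single-peaked domains, where characterizations are available. Hortala-Vallve (2010) shows that unanimity prevents strategyproof linked decisions from responding to intensities. We know of no earlier solution over all randomized mechanisms with multidimensional linear preferences.

**Structure of Strategyproof Rules.** Gibbard (1977, 1978) decomposes ordinal rules and finite game forms into one-agent and two-outcome components. Barberà, Bogomolnaia and van der Stel (1998) study cardinal rules, including the integrals of votes between two lotteries that we use. Cardinal rules can beat all ordinal ones in the worst case (Filos-Ratsikas and Miltersen, 2014).

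Symmetry of mixed derivatives, combined with homogeneity, is a known tool, used recently by Chen and Wang (2026) to prove dictatorship on strictly convex frontiers. Appendix A uses a moment form of it. We measure manipulability by random misreports, following Friedgut, Kalai, Keller and Nisan (2011). The Gaussian limit follows Le Cam's method, and smoothing over rotations is standard in convex geometry.

## 3 Preliminaries

### 3.1 Impact Sets

Fix $k\ge2$. Let $S\subset\mathbb R^k$ be the unit sphere, with uniform probability measure $dx$ or $d\alpha$. The impact set $K\subset\mathbb R^k$ is compact and convex, has more than one point, and has support function $h_K$. Agent $n\in[N]$ has preference $\theta_n\ne0$ and receives $\theta_n\cdot\psi$ from the impact $\psi\in K$.

A finite nonnegative measure $\beta$ on $S$ generates the **zonoid**
$$Z_\beta=\Big\{\int t(\alpha)\,\alpha\,d\beta:\ |t|\le1\Big\},\qquad h_{Z_\beta}(x)=\int|\alpha\cdot x|\,d\beta .$$

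Two results of Wojtowicz et al. (2026, Theorem 1 and Proposition 4) connect this setting to training. We use them only for interpretation.

- For binary queries $z\sim q$ with feature differences $\alpha_z$, the impact set is $\bar\Psi=\{\mathbb E[t_z\alpha_z]:|t_z|\le\frac12\}$, a zonoid. Each point of its relative interior is the impact of a single logistic model.
- A stationary point of the cross-entropy loss under $q$, with label frequencies $\ell_z$, has impact $\mathbb E[(\ell_z-\frac12)\alpha_z]$.

Thus RLHF with deterministic, equally weighted labelers yields the **uniform random dictatorship**, which averages the agents' ideal impacts. For models that choose among more than two responses, $K$ need not be a zonoid.

### 3.2 Welfare and Manipulability

A **mechanism** is a Borel map $f:(\mathbb R^k\setminus\{0\})^N\to K$. This includes randomized mechanisms, since only expected impact matters. It is **strategyproof** if
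$$\theta_n\cdot f(\theta)\ge\theta_n\cdot f(\theta_n',\theta_{-n})\qquad\text{for all }n,\theta,\theta_n'.$$
Given a prior over profiles, its **welfare** is $U(f)=\mathbb E\sum_n\theta_n\cdot f(\theta)$.

When all $\theta_n$ and $\theta_n'$ are independent draws from a distribution $P$, its **manipulability** is
$$\operatorname{Man}(f)=\sum_n\mathbb E\big[\big(\theta_n\cdot f(\theta_n',\theta_{-n})-\theta_n\cdot f(\theta)\big)_+\big].$$
This counts only one random misreport per agent at a random profile, so requiring it to be small is a weak condition.

We call $P$ **regular** if it has a finite second moment and $\theta/|\theta|$ has a density on $S$ bounded away from zero.

## 4 Framework: Optimal Alignment as Inscribing a Zonoid

Let $P$ be regular. On an issue $\alpha\in S$, an agent votes $s_\alpha(\theta)=\operatorname{sign}(\alpha\cdot\theta)$. Write $\tilde s_\alpha=s_\alpha-\mathbb E_Ps_\alpha$, and let $\omega(\alpha)$ be its standard deviation. The function $\omega$ is positive and continuous.

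**Definition 1.** A **ballot** consists of a point $c\in\mathbb R^k$ and a finite nonnegative measure $\beta$ on pairs $(\alpha,\tau)\in S\times[-\infty,\infty]$. It **fits** in $K$ if
$$c\cdot x+\int|\alpha\cdot x|\,d\beta\le h_K(x)\qquad\text{for all }x.$$
Its **quota vote** is the mechanism
$$f_N^{c,\beta}(\theta)=c+\int\alpha\,\operatorname{sign}\Big(\frac1{\sqrt N}\sum_n\tilde s_\alpha(\theta_n)-\tau\Big)d\beta(\alpha,\tau).$$

We identify a measure on $S$ with the one that sets every $\tau=0$. An issue then passes when its support exceeds the prior expectation, and fitting means $c+Z_\beta\subseteq K$. Define
$$V(\alpha)=\sqrt{\frac2\pi}\,\frac{\mathbb E_P|\alpha\cdot\theta|}{\omega(\alpha)},\qquad V^\star=\max\Big\{\int V\,d\beta:\ c+Z_\beta\subseteq K\Big\}.$$

**Theorem 1.** *Let preferences be i.i.d. from a regular $P$ with mean zero.*

1. *Every sequence of mechanisms with $\operatorname{Man}(f_N)=o(\sqrt N)$ satisfies $\limsup U(f_N)/\sqrt N\le V^\star$.*
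2. *The maximum defining $V^\star$ is attained. The quota vote of a maximizer is strategyproof for every $N$, and $U(f_N^{c,\beta})/\sqrt N\to V^\star$.*
3. *For every $\varepsilon>0$, some sequence with $\operatorname{Man}(f_N)\le\varepsilon\sqrt N$ has $\lim U(f_N)/\sqrt N>V^\star$.*

The program defining $V^\star$ is linear and contains no incentive constraints. The upper bound comes from the following result, which does not need mean zero.

**Theorem 2.** *Let $P$ be regular and $\operatorname{Man}(f_N)=o(\sqrt N)$. Every subsequence has a further subsequence, and a ballot $(c,\beta)$ fitting in $K$, with the following property. For every bounded function $a$ with $\mathbb E_Pa=0$, if preferences are i.i.d. from $(1+a/\sqrt N)P$, then $\mathbb Ef_N$ and $\mathbb Ef_N^{c,\beta}$ converge to the same limit.*

Theorem 1 also shows that the impact sets of binary decisions belong to exactly the class on which strategyproofness is cheapest.

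**Corollary 1.** *Let $P$ be regular and symmetric about the origin. The ratio of optimal strategyproof welfare to the welfare of the uniform random dictatorship is $(\zeta+o(1))\sqrt{2N/\pi}$, where*
$$\zeta=\max_{c+Z_\beta\subseteq K}\frac{\mathbb E_Ph_{Z_\beta}(\theta)}{\mathbb E_Ph_K(\theta)}\le1 .$$
*Moreover, $\zeta=1$ if and only if $K$ is a translate of a zonoid.*

For centered Gaussian $P$, unconstrained optimal welfare is $\sqrt N\,\mathbb E_Ph_K(\theta)$. The best strategyproof mechanism retains the fraction $\zeta\sqrt{2/\pi}$ of it in the limit, about $80\%$ on $\bar\Psi$. The random dictatorship retains $1/\sqrt N$.

## 5 Voting by Issues Is Exactly Optimal in Finite Populations

Now fix $N$ and let $K=Z_\beta$, for instance $K=\bar\Psi$. Write $\mathbf s_\alpha=(s_\alpha(\theta_n))_n$. A nondecreasing $g:\{\pm1\}^N\to[-1,1]$ with $g(\pm\mathbf 1)=\pm1$ defines the strategyproof **voting-by-issues** rule
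$$f_g(\theta)=\int\alpha\,g(\mathbf s_\alpha)\,d\beta .$$

**Definition 2.** A prior on profiles with finite first moments is **query-homogeneous** if:

1. $\theta$ and $-\theta$ have the same law.
2. The law of $R\theta=(R\theta_n)_n$ converges in total variation to that of $\theta$ as $R\to I$ in $O(k)$.
3. There are numbers $M_n(s)$ such that, for all $\alpha\in S$, $n\in[N]$ and $s\in\{\pm1\}^N$,
$$\mathbb E\big[(\alpha\cdot\theta_n)\mathbf 1\{\mathbf s_\alpha=s\}\big]=M_n(s)\,\mathbb E|\alpha\cdot\theta_1| .$$

Condition 2 holds whenever the prior has a density. Condition 3 says that a vote pattern carries the same information about stakes on every issue, up to the scale of the issue. Every $O(k)$-invariant prior with finite first moments qualifies, whatever its factions, correlations and intensities. So do the priors in Corollary 2.

**Theorem 3.** *Let $K=Z_\beta$ and let the prior be query-homogeneous. For every strategyproof mechanism, some voting-by-issues rule $f_g$ gives every agent at least the same expected utility.*

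**Corollary 2.** *Let $K=Z_\beta$ and let $N$ be arbitrary.*

1. *Suppose preferences are i.i.d. with an even density and a finite first moment. For any weights $w_n\ge0$, not all zero, the rule $g(s)=\operatorname{sign}\sum_nw_ns_n$ maximizes $w$-weighted welfare among all strategyproof mechanisms. With equal weights, its welfare is exactly $\mathbb E|\epsilon_1+\dots+\epsilon_N|$ times that of the uniform random dictatorship, where the $\epsilon_n$ are independent uniform signs.*
2. *Suppose $\theta_n=\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_n$, where the $\xi_n$ are i.i.d. $\mathcal N(0,\Sigma)$, $\Sigma\succ0$ and $0\le\rho<1$. Then simple majority on each query maximizes $U$ among all strategyproof mechanisms.*

The optimal rule here does not depend on the prior, and it is easy to train. Set the label frequency of query $z$ to $\frac12+\frac{1-\varepsilon}2g(\mathbf s_{\alpha_z})$ and fit the usual logistic model. By Section 3.1 its impact is $(1-\varepsilon)f_g$. This is strategyproof and attains a $1-\varepsilon$ fraction of the optimum.

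## 6 Illustrations

Extend $V$ to $\mathbb R^k$ by positive homogeneity.

**Choosing one of $m\ge3$ responses.** Let $K$ be the simplex of lotteries, with utilities projected onto the sum-zero subspace, and let $P$ be regular with mean zero. A fitting ballot has $\int|\alpha_i|\,d\beta\le c_i$ for each $i$, so $\int\|\alpha\|_1\,d\beta\le1$. Conversely, any sum-zero $\alpha$ with $\|\alpha\|_1=1$ is realized by a vote between the lotteries $2\alpha_+$ and $2\alpha_-$. Hence
$$V^\star=\max\Big\{V(\alpha):\ \sum_i\alpha_i=0,\ \|\alpha\|_1=1\Big\}.$$
*A single qualified majority vote between two fixed lotteries is therefore asymptotically optimal.*

If $P$ is symmetric, $V$ is convex and is maximized at some $(e_i-e_j)/2$, so two fixed responses suffice. For i.i.d. standard normal utilities, $V^\star=\sqrt2/\pi$ for every $m$, while the unconstrained value grows like $\sqrt{2\log m}$.

**Skewed populations need bundles.** Let $K=[-1,1]^2$. Let $\theta$ equal $(1,-2)$ or $(-2,1)$ with probability $\frac{1-\varepsilon}2$ each, and $\frac{1-\varepsilon}{2\varepsilon}(1,1)$ otherwise. This distribution has mean zero.

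By conditioning on the votes and applying Cauchy–Schwarz, any rule that votes separately on the two coordinates has welfare at most
$$\sqrt N\sum_{i=1}^2\mathbb E|e_i\cdot\theta|/\omega(e_i)\le4\sqrt N .$$
The quota vote between $\pm(1,1)$ has welfare asymptotic to $\sqrt{2(1-\varepsilon)N/(\pi\varepsilon)}$. Adding small Gaussian noise makes $P$ regular and changes both constants arbitrarily little. Voting on deployment queries can thus lose an unbounded factor, so Theorem 3 needs a hypothesis on the prior.

## 7 Limitations and Discussion

**Limitations.** Theorem 1 fixes $K$ and $P$ and gives no convergence rate. Its mean-zero assumption describes contested decisions, on which the prior favors no outcome. Theorem 3 allows a strong unknown consensus but restricts the prior. We do not find the optimum for arbitrary correlated priors. We also assume linear utilities and a known deployment distribution, and our comparisons with RLHF concern the unsharpened logistic policy of Section 3.1.

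**Discussion.** In both settings, the designer loses nothing by collecting only yes/no answers. The gains come from choosing which comparisons to ask and from aggregating the answers before training. A natural next question is the exact welfare frontier when manipulability $\varepsilon\sqrt N$ is tolerated.

## Appendix A: Moment Identities

Let $\mathcal P$ be the real polynomial functions on $S$. Let $\mathcal V\subset\mathcal P$ consist of those with mean zero, and $\mathcal V_D\subset\mathcal V$ of those with degree at most $D$. We regard $\nu\in\mathcal V$ as a perturbation of the population, with vote margin
$$m_\nu(\alpha)=\int\operatorname{sign}(\alpha\cdot x)\,\nu(x)\,dx .$$
The margin vanishes if $\nu$ is even. A *support function* always means that of a nonempty bounded set.

**Lemma 1.** *There is a parity-preserving linear surjection $J:\mathcal P\to\mathcal V$ such that $J1=0$, $J$ multiplies linear functions by a positive constant, and $m_{Jp}=p$ for odd $p$. For every support function $h$, the map $A(\nu)=\int\nabla h\,\nu\,dx$ satisfies*
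$$A_i\big(J(\alpha_lp)\big)=A_l\big(J(\alpha_ip)\big)\qquad(p\in\mathcal P,\ \ i,l\in[k]).\tag{1}$$

*Proof.* Let $\gamma$ be the standard Gaussian density on $\mathbb R^k$. For $p$ homogeneous of degree $d$, write $p(-\partial)\gamma=H_p\gamma$. For $x\in S$ set $\nu_p(x)=\mathbb EH_p(|X|x)$, where $X\sim\gamma$. Every bounded $0$-homogeneous function $v$ then satisfies, with distributional derivatives,
$$\int_Sv\,\nu_p\,dx=\langle p(\partial)v,\gamma\rangle.\tag{2}$$

The polynomial $\nu_p$ has the parity of $d$, and has mean zero if $d\ge1$. The Hermite polynomials $H_p$ span all polynomials, and radial averaging multiplies each homogeneous component by a positive number. So the $\nu_p$ with $d\ge1$ span $\mathcal V$.

The distribution $u=p(\partial)v$ is homogeneous of degree $-d$, and $\Delta\gamma=-\operatorname{div}(x\gamma)$. Euler's identity gives
$$\langle\Delta u,\gamma\rangle=\langle x\cdot\nabla u,\gamma\rangle=-d\langle u,\gamma\rangle .$$
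Hence $\nu_{|x|^2p}=-d\,\nu_p$.

Put $c_1=\sqrt{2/\pi}$, $c_2=1$ and $c_{d+2}=-d\,c_d$, and define $Jp=\nu_p/c_d$ for $d\ge1$. Then $J(|x|^2p)=Jp$, so $J$ is well defined on $\mathcal P$, and $J1=J(|x|^2)=0$. For linear $p$ we have $\nu_p=\mathbb E|X|\cdot p$.

For $v=\operatorname{sign}(\alpha\cdot x)$ and odd $d$, the right side of (2) equals $\sqrt{2/\pi}\,\mathrm{He}_{d-1}(0)\,p(\alpha)=c_d\,p(\alpha)$. Thus $m_{Jp}=p$. Finally, (1) follows from (2) and $\partial_l\partial_ih=\partial_i\partial_lh$. ∎

In particular, $J$ and $\nu\mapsto m_\nu$ are mutually inverse on odd polynomials. Call a linear map $A:\mathcal V\to\mathbb R^k$ **curl-free** if it satisfies (1). This property is preserved by linear combinations, integrals and pointwise limits.

A **kernel** is a polynomial probability density $\kappa$ on $O(k)$, relative to Haar measure. We write $\kappa\to\delta$ for the sequence $\kappa\propto(k+\operatorname{tr}R)^r$, $r\to\infty$, which concentrates at $I$. Let $K^\kappa$ be the convex set with support function $\int h_K(Rx)\kappa(R)\,dR$. It converges to $K$ as $\kappa\to\delta$.

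**Lemma 2.** *Let $j\ge1$, and let $T:\mathcal V^j\to\mathbb R^k$ be multilinear and curl-free in each argument.*

1. *If $j\ge2$, then $T$ vanishes whenever one argument is even.*
2. *For a kernel $\kappa$, put $T^\kappa(\nu_1,\dots,\nu_j)=\int R^\top T(\nu_1\circ R^\top,\dots,\nu_j\circ R^\top)\kappa(R)\,dR$. There is a polynomial $\mu$, with the parity of $j+1$ and degree at most $L$, such that for odd arguments*
$$T^\kappa(\nu_1,\dots,\nu_j)=\int\alpha\,m_{\nu_1}(\alpha)\cdots m_{\nu_j}(\alpha)\,\mu(\alpha)\,d\alpha .$$
*The bound $L$ depends only on $\kappa$.*

*Proof.* Put $t(p_1,\dots,p_j)=T(Jp_1,\dots,Jp_j)$, and fix positive degrees $d=(d_1,\dots,d_j)$. The values of $t$ on monomials of these degrees form an array with $1+\sum_rd_r$ indices, one of which is the output coordinate. By (1), that index can be exchanged with any other. These transpositions generate all permutations, so the array is symmetric. Hence
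$$t_i(p_1,\dots,p_j)=\lambda_d(\alpha_i\,p_1\cdots p_j)$$
for a linear functional $\lambda_d$ on homogeneous polynomials of degree $1+\sum_rd_r$.

Multiplying one argument by $|\alpha|^2$ does not change $t$. So $\lambda_{d+2e_r}$ extends $\lambda_d$, when polynomials are viewed as functions on $S$. A single functional $\lambda$ therefore serves all degrees with a given pattern of parities.

If $j\ge2$ and $p_1$ is even, then $(p_1,p_2,\dots)$ and $(1,p_1p_2,\dots)$ have the same pattern and the same product. Since $J1=0$, part 1 follows.

Now let $\lambda$ be the functional of the all-odd pattern. Because $m_{\nu\circ R^\top}=m_\nu\circ R^\top$, the form $T^\kappa$ is represented by
$$\lambda^\kappa(Q)=\int\lambda(Q\circ R^\top)\,\kappa(R)\,dR .$$
If $Q$ is a spherical harmonic of degree $e$, then $R\mapsto\lambda(Q\circ R^\top)$ is a matrix coefficient of the degree-$e$ harmonic representation of $O(k)$. These representations are irreducible and pairwise inequivalent, and the polynomial $\kappa$ involves only finitely many irreducible representations. By Schur orthogonality, $\lambda^\kappa$ vanishes on all harmonics above some degree $L=L(\kappa)$. It is therefore integration against a polynomial of the stated kind. ∎

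## Appendix B: Proofs for Section 4

### B.1 Incentives Survive the Gaussian Limit

Let $P$ be regular and $\operatorname{Man}(f_N)=o(\sqrt N)$. Averaging $f_N$ over permutations of the agents preserves its welfare and its expectation under every i.i.d. law. By convexity, it does not increase manipulability. We may thus assume that $f_N$ is anonymous.

Let $H$ be the mean-zero subspace of $L^2(P)$, and put $W_N(a)=N^{-1/2}\sum_na(\theta_n)$ for $a\in H$. By tightness along an orthonormal basis and the central limit theorem, every subsequence has a further subsequence on which
$$\big(f_N,W_N(a_1),\dots,W_N(a_r)\big)\Rightarrow\big(Y,W(a_1),\dots,W(a_r)\big).$$
Here $Y\in K$, and $W$ is the centered Gaussian process with covariance $\langle\cdot,\cdot\rangle_H$. The convergence holds for all finite families in $H$, because $W_N$ and $W$ are linear isometries into $L^2$. Fix this subsequence.

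**Lemma 3.** *Let $b_1,\dots,b_r\in H$ be bounded, and put $w=(W(b_i))_i$. Let $q\ge0$ be smooth on $\mathbb R^r$, with $q$ and $\nabla q$ of at most exponential growth. There is a support function $h$ such that, for all $a\in H$,*
$$\mathbb E\Big[Y\Big(W(a)q(w)-\sum_i\langle a,b_i\rangle\,\partial_iq(w)\Big)\Big]=\mathbb E_P[a\,\nabla h].\tag{3}$$

*Proof.* The left side is a bounded linear function of $a$, so it equals $\mathbb E_P[av]$ for some $v\in H^k$. For independent $\theta,\theta'\sim P$, define
$$\mathcal G(v)=\mathbb E\big[\big(\theta\cdot(v(\theta')-v(\theta))\big)_+\big].$$
This functional is nonnegative, convex and continuous on $H^k$, so its zero set is weakly closed. We claim that $\mathcal G(v)=0$. By applying smooth cutoffs to $q$, it suffices to prove this when $q$ has compact support.

Write $b=(b_i)_i$, $w_N=W_N(b)$ and $w_N^{(n)}=w_N-b(\theta_n)/\sqrt N$. The last vector does not depend on $\theta_n$. Let $v_N$ be the function
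$$x\mapsto\sqrt N\,\mathbb E\big[f_N(x,\theta_{-1})\,q(w_N^{(1)})\big]$$
minus its $P$-mean. Anonymity and Taylor's theorem give
$$\begin{aligned}\mathbb E_P[av_N]&=\mathbb E\Big[f_N\,\frac1{\sqrt N}\sum_na(\theta_n)\,q(w_N^{(n)})\Big]\\&=\mathbb E\Big[f_N\Big(W_N(a)q(w_N)-\nabla q(w_N)\cdot\frac1N\sum_na(\theta_n)b(\theta_n)\Big)\Big]+O(N^{-1/2}).\end{aligned}$$
By the law of large numbers and uniform integrability, this tends to the left side of (3). So $v_N\to v$ weakly. Since $q\ge0$, Jensen's inequality gives
$$\mathcal G(v_N)\le\|q\|_\infty\operatorname{Man}(f_N)/\sqrt N\to0,$$
which proves the claim.

Let $C$ be the support of the law of $v$. For $P$-almost every $\theta$, the point $v(\theta)$ lies in $C$ and, by the claim, maximizes $\theta\cdot y$ over $y\in C$. The sublinear function $h(x)=\sup_{y\in C}x\cdot y$ is thus finite on a dense set of directions, and hence everywhere. Finally, $v(\theta)\in\partial h(\theta)$ almost surely, and $h$ is differentiable at almost every point of $S$. So $v=\nabla h$ almost surely. ∎

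### B.2 Bounded Responses Are Votes

The next lemma is the central step. Lemma 2 yields only signed weights on issues. Boundedness on a whole linear space of perturbations forces these weights to be nonnegative.

**Lemma 4.** *Let $\Phi:\mathcal V\to K$ extend to an entire function on the complexification of each $\mathcal V_D$. Suppose that for each $\nu$ there is a support function $h_\nu$ with*
$$\Phi'(\nu)\eta=\int\nabla h_\nu\,\eta\,dx\qquad\text{for all }\eta\in\mathcal V .$$
*Then for each kernel $\kappa$ there is a ballot $(c,\beta)$ fitting in $K^\kappa$ such that, for all $\nu$,*
$$\Phi^\kappa(\nu):=\int R^\top\Phi(\nu\circ R^\top)\kappa(R)\,dR=c+\int\alpha\,\operatorname{sign}(m_\nu(\alpha)-\tau)\,d\beta .$$

*Proof.* **Expansion.** Let $T_j$ be the $j$th derivative of $\Phi$ at $0$. It is symmetric. It is curl-free in each argument, being an iterated limit of difference quotients of $\Phi'$.

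For even $\nu$, Lemma 2(1) shows that $t\mapsto\Phi(t\nu)$ is affine. This function is also bounded, so $T_1(\nu)=0$. Thus every $T_j$ with $j\ge1$ vanishes when an argument is even, and Lemma 2(2) gives
$$\Phi^\kappa(\nu)=c_0+\sum_{j\ge1}\frac1{j!}\int\alpha\,m_\nu(\alpha)^j\mu_j(\alpha)\,d\alpha,\qquad\deg\mu_j\le L .$$

To sum this series inside the integral, we bound $\mu_j$. Let $Q$ have degree at most $L$ and the parity of $\mu_j$. Multiplying by $|\alpha|^{2\lceil j/2\rceil}=1$ writes $Q$ as a sum of at most $k^j$ terms $\alpha_ip_1\cdots p_j$. In each term, $p_2,\dots,p_j$ are coordinates, and the odd polynomial $p_1$ is either $Q$ or $Q$ times a coordinate.

Hence $\int Q\mu_j\,d\alpha$ is a sum of at most $k^j$ coordinates of vectors $T_j^\kappa(Jp_1,\dots,Jp_j)$. All these arguments lie in one finite-dimensional space $E$ that does not depend on $j$. Equivalence of norms gives $\|\mu_j\|_\infty\le C^j\|T_j^\kappa|_{E^j}\|$ for a constant $C$. Since $\Phi^\kappa$ is entire on $E$, Cauchy's estimates give $(\|\mu_j\|_\infty/j!)^{1/j}\to0$.

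It follows that $G(\alpha,t)=\sum_{j\ge1}\mu_j(\alpha)t^j/j!$ and $g=\partial_tG$ are continuous on $S\times\mathbb R$. They satisfy
$$G(\alpha,0)=0,\qquad G(-\alpha,-t)=-G(\alpha,t),\qquad g(-\alpha,-t)=g(\alpha,t).$$

**Two constraints.** For every odd polynomial $m$,
$$c_0+\int\alpha\,G(\alpha,m(\alpha))\,d\alpha\in K^\kappa,\tag{4}$$
$$\int g(\alpha,m(\alpha))\,d\alpha\ge0.\tag{5}$$
The vector in (4) is $\Phi^\kappa(Jm)$, which lies in $K^\kappa$.

For (5), let $B(\nu)$ be the matrix of $u\mapsto\Phi'(\nu)J(u\cdot\alpha)$. Its trace is a positive multiple of
$$\int x\cdot\nabla h_\nu\,dx=\int h_\nu\,dx\ge0 .$$
The corresponding matrix for $\Phi^\kappa$ is $\int R^\top B(\nu\circ R^\top)R\,\kappa(R)\,dR$, so it too has nonnegative trace. By the expansion, this matrix equals $\int\alpha\alpha^\top g(\alpha,m_\nu(\alpha))\,d\alpha$. This proves (5).

By bounded almost-everywhere approximation, (4) and (5) extend to all bounded measurable odd $m$.

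**Positivity.** Fix an open hemisphere $S_+$ and a Borel set $A\subseteq S_+$. We specify odd functions by their values on $S_+$.

Taking $m=t\mathbf 1_A$ in (4) shows that $2\int_A\alpha\,G(\alpha,t)\,d\alpha$ is bounded uniformly in $A$ and $t$. Choose $A$ according to the sign of $\alpha_iG(\alpha,t)$, and use $\sum_i|\alpha_i|\ge1$ and the symmetry of $G$. This gives
$$\sup_t\int_S|G(\alpha,t)|\,d\alpha<\infty.\tag{6}$$

Next take $m=t$ on $A$ and $m=\tau$ on $S_+\setminus A$ in (5), and average over $\tau\in[0,M]$:
$$\int_Ag(\alpha,t)\,d\alpha+\frac1M\int_{S_+\setminus A}G(\alpha,M)\,d\alpha\ge0 .$$
By (6), the second term vanishes as $M\to\infty$. Since $S_+$, $A$ and $t$ were arbitrary, $g\ge0$.

**The ballot.** Put $d\beta=\frac12g(\alpha,\tau)\,d\alpha\,d\tau$. This measure is nonnegative, and it is finite by (6). We have
$$G(\alpha,t)=\tfrac12\int\big(\operatorname{sign}(t-\tau)+\operatorname{sign}\tau\big)\,g(\alpha,\tau)\,d\tau .$$
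So the vector in (4) equals $c+\int\alpha\operatorname{sign}(m(\alpha)-\tau)\,d\beta$, where $c=c_0+\int\alpha\operatorname{sign}\tau\,d\beta$.

Taking $m=M\operatorname{sign}(\alpha\cdot x)$ and letting $M\to\infty$ gives $c+\int\alpha\operatorname{sign}(\alpha\cdot x)\,d\beta\in K^\kappa$. The inner product of this vector with $x$ shows that the ballot fits. ∎

### B.3 The Limit Ballot and Its Welfare

*Proof of Theorem 2.* Define the continuous map
$$\Lambda(a)=\mathbb E\big[Ye^{W(a)-\|a\|^2/2}\big],\qquad a\in H .$$
For bounded $a$, the likelihood ratio $\prod_n(1+a(\theta_n)/\sqrt N)$ equals $\exp(W_N(a)-\|a\|^2/2+o_P(1))$ and has second moment at most $e^{\|a\|^2}$. Hence the expectation of $f_N$ under the perturbed population tends to $\Lambda(a)$.

We will find a fitting ballot such that, with $Z$ standard normal,
$$\Lambda(a)=c+\int\alpha\;\mathbb E\operatorname{sign}\big(\langle a,\tilde s_\alpha\rangle+\omega(\alpha)Z-\tau\big)\,d\beta\qquad\text{for all }a\in H.\tag{7}$$
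By the central limit theorem, the right side is the limit for the quota vote, so (7) proves the theorem.

**Reduction to polynomials.** Let $H_0\subseteq H$ consist of the functions of the direction $\hat\theta=\theta/|\theta|$. For bounded $a$, apply Lemma 3 with $q(w)=e^{W(a)-\|a\|^2/2}$. Since $\nabla h$ depends only on direction, the derivative of $\Lambda$ at $a$ vanishes on $H_0^\perp$. Hence $\Lambda(a)=\Lambda(\mathbb E[a\mid\hat\theta])$ for bounded $a$, and by continuity for all $a$. The right side of (7) is continuous and has the same invariance.

Let $\varrho$ be the density of $\hat\theta$. For $\nu\in\mathcal V$, put $a_\nu=(\nu/\varrho)(\hat\theta)$. These functions are bounded, and $\langle a_\nu,\tilde s_\alpha\rangle=m_\nu(\alpha)$. They are dense in $H_0$: an element of $H_0$ orthogonal to all of them lies in $L^2(dx)$ and is orthogonal there to $\mathcal V$, so it is constant and hence zero. It therefore suffices to prove (7) for $a=a_\nu$.

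**Removing part of the noise.** Fix $D$ and $t\in(0,1)$. Let $\Pi_D$ be the orthogonal projection onto $\{a_\eta:\eta\in\mathcal V_D\}$. Let $L_\nu$ be the density, relative to the law of $W$, of the Gaussian process with mean $\langle a_\nu,\cdot\rangle$ and covariance $I-t\Pi_D$. Set
$$\Phi(\nu)=\mathbb E[YL_\nu]\in K .$$

To check the hypotheses of Lemma 4, take $D'\ge D$ and an orthonormal basis $(b_i)$ of $\{a_\eta:\eta\in\mathcal V_{D'}\}$. For $\nu\in\mathcal V_{D'}$, let $u$ be the coordinate vector of $a_\nu$. Let $C$ be the matrix of $I-t\Pi_D$ in this basis, and let $\gamma_C$ be the $\mathcal N(0,C)$ density. With $w=(W(b_i))_i$,
$$L_\nu=\frac{\gamma_C(w-u)}{\gamma_I(w)},\qquad \frac{\partial L_\nu}{\partial u_i}=w_iL_\nu-\frac{\partial L_\nu}{\partial w_i}.$$
Thus $\Phi$ is a Gaussian convolution of the bounded function $\mathbb E[Y\mid w]$, and is entire in $u$. Since $C\preceq I$, the function $L_\nu$ and its gradient grow at most exponentially in $w$. Lemma 3 with $q=L_\nu$ now gives
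$$\Phi'(\nu)\eta=\mathbb E_P[a_\eta\nabla h_\nu]=\int\nabla h_\nu\,\eta\,dx .$$
So Lemma 4 applies to $\Phi$.

**Restoring the noise.** Let $\xi\in\mathcal V_D$ be a centered Gaussian vector such that $a_\xi$ has covariance $t\Pi_D$. Adding covariances gives
$$\mathbb E_\xi\Phi(\nu+\xi)=\Lambda(a_\nu).$$
The margin $m_\xi(\alpha)$ is normal with standard deviation $\omega_{D,t}(\alpha)=\sqrt t\,\|\Pi_D\tilde s_\alpha\|$. The map $\alpha\mapsto\tilde s_\alpha\in H_0$ is continuous. By Dini's theorem, $\omega_{D,t}\to\omega$ uniformly as $D\to\infty$ and $t\to1$. Take $D$ large enough that $\omega_{D,t}>0$ on $S$.

For each kernel $\kappa$, Lemma 4 gives a ballot fitting in $K^\kappa$ such that, for all $\nu$,
$$\mathbb E_\xi\Phi^\kappa(\nu+\xi)=c+\int\alpha\;\mathbb E\operatorname{sign}\big(m_\nu(\alpha)+\omega_{D,t}(\alpha)Z-\tau\big)\,d\beta .$$
As $\kappa\to\delta$, the left side tends to $\Lambda(a_\nu)$ by continuity of $\Phi$ and bounded convergence.

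The centers $c\in K^\kappa$ are uniformly bounded. So are the masses of $\beta$, as one sees by averaging the fitting inequality over $x\in S$. The integrand is continuous on the compact space $S\times[-\infty,\infty]$. We may therefore pass to a weakly convergent subsequence of ballots, whose limit fits in $K$.

Now let $D\to\infty$ and $t\to1$, and pass to a weakly convergent subsequence again. The integrands converge uniformly, so the limit ballot satisfies (7) for every $a_\nu$. ∎

*Proof of Theorem 1.*

(1) Start from a subsequence attaining the limit superior. Since $P$ has mean zero, the coordinate functions $\theta^i$ lie in $H$. By uniform integrability,
$$U(f_N)/\sqrt N\to\sum_i\mathbb E[Y_iW(\theta^i)].$$
Differentiate the $i$th coordinate of (7) at $0$ in direction $\theta^i$, and sum over $i$. Since $\sum_i\alpha_i\langle\theta^i,\tilde s_\alpha\rangle=\mathbb E_P|\alpha\cdot\theta|$, the limit equals
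$$\int V(\alpha)\,e^{-\tau^2/(2\omega(\alpha)^2)}\,d\beta\le V^\star .$$

(2) Fitting ballots form a weakly compact set and $V$ is continuous, so a maximizer exists. Its quota vote takes values in $c+Z_\beta\subseteq K$. A truthful report maximizes an agent's utility from every issue simultaneously, so the rule is strategyproof. Its welfare divided by $\sqrt N$ is
$$\int\mathbb E\big[W_N(\alpha\cdot\theta)\operatorname{sign}W_N(\tilde s_\alpha)\big]\,d\beta .$$
The integrand is uniformly bounded. By the bivariate central limit theorem and uniform integrability, it tends to $\sqrt{2/\pi}\,\operatorname{Cov}(\alpha\cdot\theta,s_\alpha)/\omega(\alpha)=V(\alpha)$.

(3) Let $X$ be a centered Gaussian vector with the covariance of $P$. Cauchy–Schwarz gives $V(\alpha)\le\mathbb E|\alpha\cdot X|$.

Equality would force $\alpha\cdot\theta$ to take just two values, both nonzero. Then $|\theta|\ge C_0/|\alpha\cdot\hat\theta|$ for some $C_0>0$. This is impossible, because $\varrho$ is bounded below and $\mathbb E|\theta|^2<\infty$. So the inequality is strict for every $\alpha$.

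An optimal $\beta$ is nonzero, since $K$ contains a segment and $V>0$. Therefore
$$V^\star<\int\mathbb E|\alpha\cdot X|\,d\beta\le\mathbb Eh_K(X).$$

Let $\Gamma(x)$ maximize $x\cdot\psi-\frac\eta2|\psi|^2$ over $\psi\in K$. This map is $1/\eta$-Lipschitz, and $\mathbb E[X\cdot\Gamma(X)]>V^\star$ for small fixed $\eta>0$. The mechanism $\Gamma(N^{-1/2}\sum_n\theta_n)$ has welfare $(\mathbb E[X\cdot\Gamma(X)]+o(1))\sqrt N$. Its manipulability is at most $C_1\sqrt N$, where $C_1=\mathbb E[|\theta|\,|\theta-\theta'|]/\eta$.

Mix this mechanism, with weight $\min\{1,\varepsilon/C_1\}$, into the rule from part 2. Welfare is linear and manipulability is convex, so the mixture has the required properties. ∎

*Proof of Corollary 1.* Symmetry gives $\omega\equiv1$, so $\int V\,d\beta=\sqrt{2/\pi}\,\mathbb E_Ph_{Z_\beta}(\theta)$. The random dictatorship has welfare $\mathbb E_Ph_K(\theta)$, since cross terms vanish by independence. Theorem 1 now gives the ratio.

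For a fitting ballot, $h_K(x)-c\cdot x-h_{Z_\beta}(x)$ is nonnegative, continuous and homogeneous. By regularity, its $P$-mean is zero exactly when it vanishes identically, that is, when $K=c+Z_\beta$. ∎

## Appendix C: Proofs for Section 5

*Proof of Theorem 3.* By condition 2, the prior is a total-variation limit of its averages over rotations drawn from kernels. So each $\theta_n$ avoids any fixed hyperplane almost surely, and $\bar h:=\mathbb Eh_K(\theta_1)>0$. By condition 3, agent $n$'s expected utility under $f_g$ is
$$\bar h\sum_sM_n(s)\,g(s).\tag{8}$$

Let $f$ be strategyproof. Replacing it by $(f(\theta)-f(-\theta))/2$ preserves feasibility, strategyproofness and, by condition 1, all expected utilities. So assume that $f$ is odd. For a kernel $\kappa$, the mechanism
$$f^\kappa(\theta)=\int R^\top f(R\theta)\,\kappa(R)\,dR$$
is odd and strategyproof, with values in $K^\kappa$.

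**A formula for $f^\kappa$.** For $A\subseteq[N]$ and $\nu_n\in\mathcal V$, put
$$T_A\big((\nu_n)_{n\in A}\big)=\int_{S^N}f(x)\prod_{n\in A}\nu_n(x_n)\,dx .$$
By strategyproofness, each section $f(\cdot,x_{-n})$ is a subgradient of the support function of its range. So $T_A$ is curl-free in each argument.

Oddness of $f$ makes $T_A$ vanish on odd arguments when $|A|$ is even, and on even arguments when $|A|=1$. Lemma 2 therefore gives even polynomials $\mu_A$, equal to zero for even $|A|$, such that for all arguments
$$T_A^\kappa\big((\nu_n)_{n\in A}\big)=\int\alpha\prod_{n\in A}m_{\nu_n}(\alpha)\,\mu_A(\alpha)\,d\alpha .$$

Set $G(\alpha,s)=\sum_A\mu_A(\alpha)\prod_{n\in A}s_n$, which is odd in $s$. We claim that
$$f^\kappa(\theta)=\int\alpha\,G(\alpha,\mathbf s_\alpha)\,d\alpha.\tag{9}$$
The two sides have the same integral against every product $\prod_{n\in A}\nu_n(x_n)$. These products span a dense subspace of $L^2(S^N)$, so (9) holds almost everywhere on $S^N$.

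The right side of (9) is continuous and $0$-homogeneous in each nonzero report. If the gradient of a support function agrees almost everywhere with such a field, the function is $C^1$ away from the origin, and all its subgradients there equal that field. Applying this to agents $1,\dots,N$ in turn, with Fubini's theorem, proves (9) at every profile.

**Reading off the aggregator.** Since $G$ is odd in $s$, (9) gives
$$x\cdot f^\kappa(s_1x,\dots,s_Nx)=\int|\alpha\cdot x|\,G(\alpha,s)\,d\alpha .$$
Define
$$g^\kappa(s)=\mathbb E\big[\theta_1\cdot f^\kappa(s_1\theta_1,\dots,s_N\theta_1)\big]/\bar h .$$
Strategyproofness makes $g^\kappa$ nondecreasing. Feasibility gives $|g^\kappa|\le\mathbb Eh_{K^\kappa}(\theta_1)/\bar h$, and this bound tends to $1$ as $\kappa\to\delta$. By (9) and condition 3,
$$\mathbb E[\theta_n\cdot f^\kappa(\theta)]=\sum_sM_n(s)\int G(\alpha,s)\,\mathbb E|\alpha\cdot\theta_1|\,d\alpha=\bar h\sum_sM_n(s)\,g^\kappa(s).$$

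The left side equals $\int\mathbb E[R\theta_n\cdot f(R\theta)]\,\kappa(R)\,dR$. It tends to $\mathbb E[\theta_n\cdot f(\theta)]$ by condition 2 and the integrable bound $|R\theta_n\cdot f(R\theta)|\le|\theta_n|\max_{\psi\in K}|\psi|$.

A limit point $g$ of $g^\kappa$ is thus nondecreasing, is bounded by $1$, and reproduces every agent's utility through (8). Finally, reset $g(\pm\mathbf 1)=\pm1$. This preserves monotonicity and harms no agent, because $M_n(\mathbf 1)\ge0\ge M_n(-\mathbf 1)$. ∎

*Proof of Corollary 2.* Both priors are symmetric and have densities, so conditions 1 and 2 hold.

(1) Independence and symmetry give condition 3 with $M_n(s)=2^{-N}s_n$. By (8), the weighted welfare of $f_g$ is $\bar h\,\mathbb E[g(\epsilon)\sum_nw_n\epsilon_n]$. Weighted majority maximizes this pointwise, so Theorem 3 makes it optimal among all strategyproof mechanisms. With unit weights, majority yields $\bar h\,\mathbb E|\sum_n\epsilon_n|$. The random dictatorship has $g(s)=\sum_ns_n/N$ and yields $\bar h$.

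(2) The case $\rho=0$ is part 1, so let $\rho>0$. The vector $(\alpha\cdot\theta_n)_n/\sqrt{\alpha^\top\Sigma\alpha}$ has the law of $X_n=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_n$, with independent standard normals $Z_0,\dots,Z_N$. This law does not depend on $\alpha$, so condition 3 holds.

The conditional mean $\mathbb E[Z_0\mid X]$ is a positive multiple of $\sum_nX_n$. Put $p(z)=\Pr(X_1>0\mid Z_0=z)$. If $s$ has $j$ positive entries, then $\sum_nM_n(s)$ is a positive multiple of
$$\mathbb E\big[Z_0\,p(Z_0)^j(1-p(Z_0))^{N-j}\big].$$
We have $p(-z)=1-p(z)$, and $p(z)>\frac12$ for $z>0$. Pairing $z$ with $-z$ shows that this expectation has the sign of $2j-N$. Majority therefore maximizes the sum of (8) over agents, and Theorem 3 completes the proof. ∎
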